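# A Short Convergence Proof for Bethe-ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence of Bethe-ADMM, the algorithm of Fu, Wang and Banerjee for maximum a posteriori (MAP) inference by tree decomposition. We give a short proof of its $O(1/T)$ rate that rests on two observations: each iterate minimizes the accumulated linear costs plus a Bethe term, and this minimum grows at least as fast as a fixed quadratic function of the sum of the iterates. The proof needs one elementary lemma and the expansion of one square. It also gives a stronger theorem: the proximal weight may be linear instead of quadratic in the tree size, and the consensus error is bounded with $T$ times the original weight.

## 1 Introduction

MAP inference asks for a most probable joint state of a discrete graphical model. On graphs with cycles it is commonly relaxed to a linear program (LP) over locally consistent marginals [13]. Fu, Wang and Banerjee [3] solve this LP by covering the graph with trees and applying an inexact alternating direction method of multipliers (ADMM). Their algorithm, Bethe-ADMM, takes its proximal term from the Bethe entropy, so each tree is updated by one run of sum-product. Their main result [3, Theorem 1] bounds the objective gap plus the squared consensus error of the averaged iterates by $O(1/T)$.

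Two families of proofs are relevant. The first treats the method as an ADMM and follows the local, global and dual variables separately [3, 14]. The second applies once the global variable is eliminated, and treats it as a primal-dual method [2, 6, 9, 15]. Both compare every iterate with an optimal solution and rearrange the result, through three-point identities, into distances that telescope.

Bethe-ADMM has two features that make this unnecessary: its objective is linear, and its iterates never touch the boundary of their domain. The updates can therefore be summed exactly, and the theorem reduces to comparing two scalar sequences. Neither sequence involves the optimal solution, which is substituted once, in the last line. We also obtain the required strong convexity directly from the formula for the Bethe entropy, without joint distributions or Pinsker's inequality.

The resulting theorem implies that of [3] with the same constant. One misprint must be noted: the statement in [3] averages iterates $0,\dots,T-1$, whereas its proof concerns iterates $1,\dots,T$. We use the latter range, and show in Section 4.1 that the printed range requires an extra term.

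Section 2 sets up the problem and credits the ideas we use. Section 3 contains the complete proof. Section 4 compares it with earlier work, and Section 5 concludes.

## 2 Background and Related Work

We first state the decomposed LP, and then describe the existing analyses.

### 2.1 Problem Definition

Let $G$ be the graph of a pairwise Markov random field (MRF) whose variables have $k$ states. Let $\mathbb T$ be a collection of subtrees covering all nodes and edges of $G$. A tree $\tau=(V_\tau,E_\tau)$ with $n_\tau$ nodes carries a vector $m_\tau$ made of $2n_\tau-1$ *blocks* $m_a$, one for each $a\in V_\tau\cup E_\tau$. We write $m_\tau\in L(\tau)$ if every block is a probability distribution and each edge block $m_{uv}$ has marginals $m_u$ and $m_v$. Given weights $\rho_\tau>0$ and potentials $\theta_\tau$, the problem in [3] is

$$\min\ \sum_\tau\rho_\tau\langle m_\tau,\theta_\tau\rangle\quad\text{subject to}\quad m_\tau\in L(\tau),\quad m_\tau=\mu_\tau\quad(\tau\in\mathbb T),$$

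where $\mu_\tau$ is the restriction to $\tau$ of a global vector $\mu$.

We stack the trees, writing $m=(m_\tau)$, $c=(\rho_\tau\theta_\tau)$ and $\mathcal L=\prod_\tau L(\tau)$. We identify $\mu$ with the stacked vector $(\mu_\tau)$. These stacked global vectors form a linear subspace $\mathcal C$. Let $P$ be the orthogonal projection onto $\mathcal C^\perp$. The problem becomes

$$\min\ \langle c,m\rangle\quad\text{subject to}\quad m\in\mathcal L,\quad Pm=0. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

Let $H_a$ be the entropy of the block $m_a$, and let $d_u$ be the degree of $u$ in $\tau$. The negative Bethe entropy of $\tau$ is

$$\phi_\tau=-\sum_{u\in V_\tau}H_u+\sum_{uv\in E_\tau}(H_u+H_v-H_{uv})=\sum_{u\in V_\tau}(d_u-1)H_u-\sum_{e\in E_\tau}H_e. \tag{2}$$

We set $\phi(m)=\sum_\tau\phi_\tau(m_\tau)$ and $d_\phi(m\|m')=\phi(m)-\phi(m')-\langle\nabla\phi(m'),m-m'\rangle$.

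### 2.2 Existing Convergence Analyses

Wang and Banerjee [14] include Bethe-ADMM in their general theory of Bregman ADMM. With $\mu$ eliminated, it is also a Bregman version of the primal-dual hybrid gradient method. Ergodic rates for that method are proved by Chambolle and Pock [2] and by Jiang and Vandenberghe [6], assuming a strongly convex kernel.

The closest work is that of Malitsky [9], on the Euclidean method for linear constraints. He rewrites the iteration in terms of a running average, and bounds the objective plus a penalty whose weight grows linearly in time [9, Eqs. (16) and (23)]. Our formula (7) and the form of our bound are the counterparts of these. The cancellation of a cross term against the proximal term appears there and in Yu and Neely [15].

The other ideas we use are classical. Following the minimum of an accumulated objective is the technique of estimate sequences and dual averaging [10, 11], related to the "be the leader" argument of online learning [7]. Song, Wright and Diakonikolas [12] analyze a related Euclidean primal-dual method with two coupled estimate sequences. Writing a tree entropy as a root entropy plus conditional entropies is standard [4], and splittings of this kind underlie the convexity conditions of [5] and the strong convexity conditions of [8]. Our contribution is to combine these ideas into a short proof for Bethe-ADMM. No result of these papers is assumed.

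## 3 Algorithm and Analysis

We recall the algorithm, sum its updates, and then prove the convergence theorem.

### 3.1 Bethe-ADMM

Fix $\alpha,\beta>0$. Start with $\lambda^0=0$ and with $m^0=\mu^0$ uniform in every block. In stacked form, the iteration [3, Eqs. (16) and (21)–(23)] is

$$y^t=c+\lambda^t+\beta(m^t-\mu^t), \tag{3}$$

$$m^{t+1}=\operatorname*{argmin}_{m\in\mathcal L}\ \langle y^t,m\rangle+\alpha\, d_\phi(m\|m^t), \tag{4}$$

$$\mu^{t+1}=\operatorname*{argmin}_{\mu\in\mathcal C}\ -\langle\lambda^t,\mu\rangle+\frac\beta2\|m^{t+1}-\mu\|^2, \tag{5}$$

$$\lambda^{t+1}=\lambda^t+\beta(m^{t+1}-\mu^{t+1}). \tag{6}$$

All entries of every $m^t$ are positive. This standard fact is already needed for (4) to be defined, and we include a direct check after Lemma 1.

### 3.2 Summing the Updates

**The updates of $\mu$ and $\lambda$:** Let $s^t=m^1+\dots+m^t$, with $s^0=0$. If $\lambda^t\perp\mathcal C$, then (5) projects $m^{t+1}$ onto $\mathcal C$, and (6) gives $\lambda^{t+1}\perp\mathcal C$. By induction,

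$$m^t-\mu^t=Pm^t,\qquad \lambda^t=\beta Ps^t,\qquad y^t=c+\beta P(s^t+m^t). \tag{7}$$

**The update of $m$:** Define the accumulated objective

$$W_t(m)=\alpha\, d_\phi(m\|m^0)+\langle y^0+\dots+y^{t-1},\,m\rangle .$$

Since $m^{j+1}$ is positive, no inequality constraint is active in (4). Hence $y^j+\alpha\nabla\phi(m^{j+1})-\alpha\nabla\phi(m^j)$ is orthogonal to all differences of points of $\mathcal L$. The sum of these vectors over $0\le j<t$ is $\nabla W_t(m^t)$, so

$$\langle\nabla W_t(m^t),\,m-m^t\rangle=0\qquad\text{for all }m\in\mathcal L. \tag{8}$$

### 3.3 Convergence

We begin with the strong convexity of $\phi$.

**Lemma 1** *If $\alpha\ge\beta\max_\tau(2n_\tau-1)$, then $\alpha\phi-\frac\beta2\|\cdot\|^2$ is convex on $\mathcal L$.*

*Proof:* Root a tree $\tau$ at any node or edge $a$. For each edge $e\ne a$, let $p(e)$ be its endpoint nearer to $a$. A node $u$ occurs as $p(e)$ exactly $d_u-1$ times, or $d_u$ times if $u=a$. Thus (2) reads

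$$\phi_\tau=-H_a+\sum_{e\ne a}\big(H_{p(e)}-H_e\big).$$

On $L(\tau)$, each summand equals $\sum_{i,j}m_e(i,j)\log\big(m_e(i,j)/m_{p(e)}(i)\big)$, where $i$ is the state of $p(e)$. It is convex because $x\log(x/z)$ is jointly convex. Also, $-H_a-\frac12\|m_a\|^2$ is convex, because $(x\log x)''=1/x\ge1$ on $(0,1]$. Hence $\phi_\tau-\frac12\|m_a\|^2$ is convex.

Averaging over the $2n_\tau-1$ roots shows that $\phi_\tau-\frac{1}{2(2n_\tau-1)}\|m_\tau\|^2$ is convex. Multiply by $\alpha$, use $\alpha/(2n_\tau-1)\ge\beta$, and sum over $\tau$. ■

The same decomposition confirms that the iterates are positive. Suppose $m\in\mathcal L$ has a zero entry in block $a$, and move it to $(1-\varepsilon)m+\varepsilon m^0$. The convex function $\phi+H_a$ increases by at most $O(\varepsilon)$, while $-H_a$ changes by $\kappa\varepsilon\log\varepsilon+O(\varepsilon)$ with $\kappa>0$. So $m$ cannot minimize $\phi$ plus a linear function, as (4) requires.

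**Theorem 1** *Run Bethe-ADMM from uniform $m^0=\mu^0$ and $\lambda^0=0$, with $\alpha\ge\beta\max_\tau(2n_\tau-1)$. Let $\mu^*$ solve (1), and put $D_\mu=\max_\tau d_{\phi_\tau}(\mu^*_\tau\|m^0_\tau)$. For every $T\ge1$, the averages $\bar m^T=\frac1T\sum_{t=1}^Tm^t$ and $\bar\mu^T=\frac1T\sum_{t=1}^T\mu^t$ satisfy*

$$\sum_{\tau\in\mathbb T}\Big(\rho_\tau\langle\bar m^T_\tau-\mu^*_\tau,\theta_\tau\rangle+\frac{\beta T}{2}\|\bar m^T_\tau-\bar\mu^T_\tau\|^2\Big)\le\frac{D_\mu\alpha|\mathbb T|}{T}. \tag{9}$$

*Proof:* The function $W_t$ is $\alpha\phi$ plus an affine function, so Lemma 1 and (8) give

$$W_t(m)\ge W_t(m^t)+\frac\beta2\|m-m^t\|^2\qquad\text{for all }m\in\mathcal L. \tag{10}$$

Let $g(s)=\langle c,s\rangle+\frac\beta2\|Ps\|^2$. Apply (10) at $m=m^{t+1}$, using $W_{t+1}=W_t+\langle y^t,\cdot\rangle$ and the fact that $P$ does not increase norms. Then substitute (7) and expand the square:

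$$\begin{aligned}
W_{t+1}(m^{t+1})-W_t(m^t)&\ge\langle y^t,m^{t+1}\rangle+\frac\beta2\|Pm^{t+1}-Pm^t\|^2\\
&=\underbrace{\langle c+\beta Ps^t,m^{t+1}\rangle+\frac\beta2\|Pm^{t+1}\|^2}_{=\ g(s^{t+1})-g(s^t)}+\frac\beta2\|Pm^t\|^2 .
\end{aligned}$$

So $W_t(m^t)$ grows at least as fast as $g(s^t)$, and both start at $0$. Therefore

$$g(s^T)\le W_T(m^T)\le W_T(\mu^*)=T\langle c,\mu^*\rangle+\alpha\, d_\phi(\mu^*\|m^0). \tag{11}$$

Here the second inequality follows from (10), and the equality from (7) and $P\mu^*=0$. Since $s^T=T\bar m^T$, $Ps^T=T(\bar m^T-\bar\mu^T)$ and $d_\phi(\mu^*\|m^0)\le D_\mu|\mathbb T|$, dividing (11) by $T$ gives (9). ■

Theorem 1 of [3] assumes $\alpha\ge\beta\max_\tau(2n_\tau-1)^2$ and has $\beta/2$ in place of $\beta T/2$ in (9). It follows at once.

### 3.4 Extension to Factor Trees

The proof also covers the higher-order models sketched in [3, Section 3.4]. In a factor tree, let $e$ range over the factors, and let $d_u$ count the factors containing $u$. The negative Bethe entropy is again the last expression in (2). Root the tree at any variable or factor $a$, and let $p(e)$ be the parent variable of the factor $e\neq a$. The proof of Lemma 1 then applies, with $j$ denoting the joint state of the other variables of $e$. Theorem 1 holds with $2n_\tau-1$ replaced by the total number of variables and factors in $\tau$.

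## 4 Comparison with Earlier Results

We compare first the statements and then the proofs. Nothing in this section is needed for Theorem 1.

### 4.1 Comparison with the Original Statement

**The range of averaging:** The bound in [3] cannot hold as printed, with averages over $t=0,\dots,T-1$. Let $G$ be a single edge, covered by one tree, with $k=2$. Give cost $K>0$ to one state of one endpoint, and cost $0$ to everything else. The optimal value is $0$, all iterates have nonnegative cost, and $m^0$ has cost $K/2$. The printed left side is thus at least $K/(2T)$, while the right side is at most $(\alpha\log4)/T$. The bound fails for every $T$ once $K>2\alpha\log4$.

The proof in [3] sums over iterates $1,\dots,T$ in its Eq. (42), so this is only an indexing slip. To keep the printed range, apply (11) at time $T-1$ and use $Pm^0=0$. This gives the printed bound with $\langle c,m^0-\mu^*\rangle/T$ added to its right side.

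**Separate rates:** The objective gap in (9) can be negative, because $\bar m^T$ need not satisfy the consensus constraints. The extra factor $T$ lets us separate the two errors, as in [9, 15]. By LP duality, there is a vector $\lambda^*$ such that $\langle c,m-\mu^*\rangle\ge-\langle\lambda^*,Pm\rangle$ on $\mathcal L$. Put $B=D_\mu\alpha|\mathbb T|$ and $x=T\|\bar m^T-\bar\mu^T\|$. Then (9) yields $\frac\beta2x^2-\|\lambda^*\|x\le B$, so $x\le R:=2\|\lambda^*\|/\beta+\sqrt{2B/\beta}$. Hence

$$\|\bar m^T-\bar\mu^T\|\le\frac RT,\qquad-\frac{\|\lambda^*\|R}{T}\le\langle c,\bar m^T-\mu^*\rangle\le\frac BT .$$

In particular, the averages become feasible and their cost tends to the optimum, as asserted in [3].

### 4.2 Comparison with Other Proofs

The proof in [3] uses four lemmas, one of them quoted without proof. It combines variational inequalities for $m$ and $\mu$ through three- and four-point identities, and telescopes four sequences. It then uses strong convexity again to absorb a final term, and finishes with Jensen's inequality. Strong convexity itself is derived by identifying $d_\phi$ with a Kullback–Leibler divergence between joint distributions and applying Pinsker's inequality. Section 3 replaces all of this by the summed updates, Lemma 1 and one comparison of increments.

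The general analyses would still need Lemma 1, or a substitute, before they could be applied. Beyond that, [14] works with a four-term distance to a primal-dual optimum. The proofs in [2, 6] use a primal-dual distance with a bilinear cross term, which must be shown to be nonnegative.

The most direct earlier argument we know is Malitsky's [9, Eqs. (18)–(23)]. It compares each step with an optimum through the proximal inequality, two applications of a quadratic identity, a sharpened convexity inequality for the running average, and the cosine law. Our increasing quantity $W_t(m^t)-g(s^t)$ is, up to sign and an additive constant, the Bregman counterpart of his Lyapunov function. In our form the optimum has cancelled, and those steps reduce to expanding one square. This form depends on the linear objective and the interior iterates, so it does not replace the general results in their own settings.

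## 5 Conclusions

The $O(1/T)$ rate of Bethe-ADMM follows from the chain $g(s^T)\le W_T(m^T)\le W_T(\mu^*)$. The graphical model enters only through the rooted formula for the Bethe entropy. Averaging that formula over all roots lowers the required proximal weight from $\beta\max_\tau(2n_\tau-1)^2$ to $\beta\max_\tau(2n_\tau-1)$. Working with the sum of the iterates gives $O(1/T)$ bounds on the objective error and the consensus error separately.
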